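# Modal Regression with the Maximum-Residual Bandwidth: What the Last Exact Fit Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2017) run modal regression with the Epanechnikov kernel and a bandwidth equal to the largest residual. If the observation attaining that residual receives weight zero from then on, the algorithm deletes one observation per step, until the $d$ coefficients interpolate the last $d$ observations. We ask what this last exact fit estimates. For independent or conditionally symmetric unimodal noise with a peak of order $\beta$, it estimates the conditional mode with error $O_P(n^{-1/(2\beta+1)})$, which is the minimax order for such peaks. It needs no tuning parameter, no knowledge of $\beta$ and no moment condition. For noise that is both skewed and heteroscedastic, we find a sharp speed limit on deletion and a smooth model in which the last fit is inconsistent. Starting from a kernel modal fit removes this failure and gives error $O_P(n^{-1/5})$, even for multimodal noise.

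## 1 Introduction

Linear modal regression fits the most likely response by maximizing a kernel estimate of the residual density at zero [2–5]. The objective is nonconcave, and the bandwidth $\sigma$ must shrink at a speed suited to the unknown noise. The usual asymptotic theory requires $n\sigma^5/\log n\to\infty$ [3, 6].

The regularized modal regression (RMR) of Wang et al. [1] is implemented with an unusual bandwidth: the largest absolute residual. This places one observation exactly on the edge of the kernel. Keeping that observation leaves a penalized least squares method. Discarding it starts a sequence of deletions that ends at bandwidth zero. *What does the hyperplane through the last $d$ observations estimate? How accurate is it?* The objective cannot answer these questions, since any $d$ observations can be fitted exactly. The accuracy must come from the order of the deletions.

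Rejecting the largest residual and refitting is an old treatment of outliers [7], and it has been analyzed as a greedy method for recovering sparse outliers [8]. Johansen and Nielsen [9] give asymptotics for the related Forward Search, with symmetric errors and a nonvanishing fraction of retained observations. Yamasaki and Tanaka [6] prove finite termination of Epanechnikov reweighting at a fixed bandwidth. These results do not reach the terminal fit.

The closest work in spirit concerns the mode of a single density. Robertson and Cryer [10] prove consistency of nested shortest intervals. Arias-Castro, Qiao and Zheng [11] show that $n^{-1/(2\beta+1)}$ is the minimax rate for a univariate peak of order $\beta$. They attain it adaptively, for compactly supported densities, by nested histograms. We borrow their idea that an accurate intermediate stage should protect all later stages. For nested intervals this protection is automatic. In regression it is the main difficulty, because a few points in a thin slab can determine a very steep hyperplane.

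Our contributions are the following.

1) We prove that the last exact fit attains the adaptive rate $n^{-1/(2\beta+1)}$ in regression, without logarithmic loss or moment conditions.

2) We identify a sharp threshold for when deletion can follow the population modal fit, and we construct a model in which it ends at the wrong line.

3) We show that deletion, started from a kernel modal fit with a small or slowly vanishing bandwidth, has error $O_P(n^{-1/5})$ in the general smooth modal regression model.

## 2 Maximum-Residual Modal Regression

### 2.1 Modal regression

Let $(x_i,y_i)_{i=1}^n$ be independent observations from
$$Y=w_*^TX+\varepsilon,\qquad X\in\mathcal X\subset\mathbb R^d,$$
and let $p(t|x)$ be the conditional density of $\varepsilon$. The dimension $d\ge2$ is fixed.

**Assumption 1** *$X=(1,\tilde X)$, where $\tilde X$ is supported on a convex body in $\mathbb R^{d-1}$ and has a density bounded above and away from zero there. The function $p(t|x)$ is jointly continuous, and $p(t|x)\le p(0|x)$.*

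Write $r(w)=y-w^Tx$ and $\|v\|=\max_{x\in\mathcal X}|v^Tx|$, with dual norm $\|\cdot\|_*$. The modal risk [1, 5] is $\mathcal R(w)=E\,p((w-w_*)^TX|X)$. Define
$$J(w,\sigma)=E(\sigma^2-r(w)^2)_+,\quad G(w,\sigma)=E\big[Xr(w)1_{|r(w)|\le\sigma}\big],\quad N(w,\sigma)=P(|r(w)|\le\sigma).$$
Then $\nabla_wJ=2G$ and $\partial_\sigma J=2\sigma N$. The sample versions are $J_n,G_n,N_n$.

### 2.2 The maximum-residual bandwidth

With the Epanechnikov kernel, RMR maximizes $\frac3{4\sigma^3}J_n(w,\sigma)-\lambda\Omega(w)$, where $\Omega$ is the penalty. Its half-quadratic step is penalized least squares on the observations with $|r_i|\le\sigma$.

The experiments of [1] set $\sigma=\max_i|r_i|$. Read literally, this retains every observation, so each step minimizes $\frac1n\sum_i r_i(w)^2+\frac43\lambda\sigma^3\Omega(w)$. That is ridge regression or the Lasso with a rescaled penalty.

At $|r_i|=\sigma$, however, the kernel has a kink, and zero is an equally valid half-quadratic weight. We choose this weight, make the choice permanent, and take later maxima over the remaining observations. We set $\lambda=0$.

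### 2.3 Deletion algorithm

**Algorithm 1.** Start from $K_n=\{1,\dots,n\}$. For $k=n,n-1,\dots,d$:

1. Let $w_k$ be the least squares fit on $K_k$, and let $s_k=\max_{i\in K_k}|r_i(w_k)|$.
2. If $k>d$, delete an index attaining $s_k$ to obtain $K_{k-1}$.

Return $w_d$.

The cost is $O(n^2d)$ operations. Almost surely the sample is in general position, so every fit is unique, $s_k>0$ for $k>d$, and $s_d=0$. For $\sigma>0$ let $k(\sigma)=\max\{k:s_k\le\sigma\}$, $K(\sigma)=K_{k(\sigma)}$ and $w(\sigma)=w_{k(\sigma)}$.

## 3 Learning Theory Analysis

We study the accuracy of the last fit, the speed at which deletion can move, and the effect of the starting point. *All proofs are in the supplementary material.*

### 3.1 Approximation ability of the last fit

**Assumption 2** *Each $p(\cdot|x)$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.*

**Assumption 3** *For some $\beta>0$ and positive functions $a_\pm$, we have $(p(0|x)-p(t|x))/|t|^\beta\to a_\pm(x)$ as $t\to0\pm$, uniformly in $x$.*

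Gaussian and Cauchy noise have $\beta=2$. Asymmetric Laplace noise has $\beta=1$.

**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $\varepsilon$ is independent of $X$, or that every $p(\cdot|x)$ is even. Then*
$$\max_{d\le k\le n^{2\beta/(2\beta+1)}}\|w_k-w_*\|=O_P\big(n^{-1/(2\beta+1)}\big).\tag{1}$$
*In particular, $\mathcal R(w_*)-\mathcal R(w_d)=O_P(n^{-\beta/(2\beta+1)})$.*

In simple regression with Cauchy noise, for example, the initial least squares line is inconsistent. Yet the line through the last two points is within $O_P(n^{-1/5})$ of the truth.

The order in (1) matches the minimax order in [11], although our statement is for each fixed distribution. With three derivatives, a tuned kernel estimator has the faster rate $n^{-2/7}$ [6]. Theorem 1 assumes no derivative.

### 3.2 Speed limit analysis

A *crest* on an interval $I\subset(0,\infty)$ is a $C^1$ curve $u_\sigma$ with $G(u_\sigma,\sigma)=0$ and $\nabla_wG(u_\sigma,\sigma)\prec0$. It is a branch of nondegenerate local maximizers of the population objective. If $I$ is unbounded, we also require $u_\sigma=o(\sigma)$ at infinity. The *speed* of the crest is $\sup_I\|u'_\sigma\|$.

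**Theorem 2** *Let Assumptions 1–2 hold, let $u$ be a crest on $[\sigma_0,\infty)$, and put $E_n=\sup_{\sigma\ge\sigma_0}\|w(\sigma)-u_\sigma\|/\sigma$.*

*(i) If the speed is less than 1, then $E_n=O_P(n^{-1/2})$.*

*(ii) If the speed exceeds 1 and $p>0$ everywhere, then $P(E_n\le\delta)\to0$ for some $\delta>0$.*

*(iii) Let Assumption 3 hold. Suppose that $u$ extends to a crest on $(0,\infty)$ of speed less than 1, with $u_{0+}=w_*$ and $-\nabla_wG(u_\sigma,\sigma)\succeq c\sigma^{1+\beta}I_d$ near zero for some $c>0$. Then (1) holds.*

Speed at most 1 means exactly that the slabs $\{|r(u_\sigma)|\le\sigma\}$ are nested. A faster crest needs observations that have already been deleted.

### 3.3 Robustness to the initial bandwidth

We now allow noise that is skewed, heteroscedastic and multimodal at once.

**Assumption 4** *Zero is the only maximizer of each $p(\cdot|x)$. The derivative $\partial_t^2p$ is bounded and jointly continuous, and $E[XX^T\partial_t^2p(0|X)]\prec0$.*

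**Theorem 3** *Under Assumptions 1 and 4 there is $S_0>0$ with the following property. Let $S=S_n\le S_0$ satisfy $nS^5/\log n\to\infty$, and let $\hat w$ maximize $J_n(\cdot,S)$. Start Algorithm 1 from $\{i:|r_i(\hat w)|\le S\}$. Then (1) holds with $\beta=2$.*

The bandwidth $S$ may be constant, in which case $\hat w$ is generally inconsistent under skewed noise. Deletion removes its bias without any further choice.

## 4 Analysis of a Toy Model

Without the warm start, unimodality and smoothness together do not suffice. Let $q$ be smooth, even, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. For $X=(1,T)$, let $P_\theta$ be the law of $(T,Y)$ on $[0,1]\times\mathbb R$ with density proportional to
$$\Big[q(y/2)+\gamma\,q\big(y/(t+\tau)\big)\Big]e^{-\theta(y-t)^2}.$$

**Theorem 4** *For every $\delta>0$ there are $\gamma,\tau,\theta>0$ such that $P_\theta$ satisfies Assumptions 1–4 with $w_*=(0,1)$, while Algorithm 1, started from the full sample, satisfies $P(\|w_d\|\le\delta)\to1$.*

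The narrow shoulders near $t=0$ hold the fit horizontal while most observations along the modal line are deleted.

## 5 Conclusion

Carried to its end, the maximum-residual bandwidth gives an interpolating estimator that adapts to the shape of the mode. Skewness combined with heteroscedasticity can defeat it, and a kernel warm start repairs this for smooth noise. We have not treated positive penalties, growing dimension, or speed exactly 1.

## References

[1] X. Wang, H. Chen, W. Cai, D. Shen, H. Huang. Regularized modal regression with applications in cognitive impairment prediction. *NIPS*, 2017.

[2] M.-J. Lee. Quadratic mode regression. *J. Econometrics*, 1993.

[3] G. Kemp, J. Santos Silva. Regression towards the mode. *J. Econometrics*, 2012.

[4] W. Yao, L. Li. A new regression model: modal linear regression. *Scand. J. Statist.*, 2014.

[5] Y. Feng, J. Fan, J. Suykens. A statistical learning approach to modal regression. *JMLR*, 2020.

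[6] R. Yamasaki, T. Tanaka. Kernel selection for modal linear regression: optimal kernel and IRLS algorithm. *ICMLA*, 2019.

[7] F. Anscombe. Rejection of outliers. *Technometrics*, 1960.

[8] G. Papageorgiou, P. Bouboulis, S. Theodoridis. Robust linear regression analysis: a greedy approach. *IEEE Trans. Signal Process.*, 2015.

[9] S. Johansen, B. Nielsen. Analysis of the Forward Search using some new results for martingales and empirical processes. *Bernoulli*, 2016.

[10] T. Robertson, J. Cryer. An iterative procedure for estimating the mode. *JASA*, 1974.

[11] E. Arias-Castro, W. Qiao, L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.*, 2022.

[12] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, 2005.

[13] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

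---

# Supplementary Material

## A Preliminaries

By equivariance we take $w_*=0$, except in Section F. "With high probability" means with probability tending to one. The empirical measure is $P_n$. We use two standard bounds.

**(E1)** For a VC class of sets, with high probability, all members $A$ satisfy $|P_nA-PA|\le C(\sqrt{PA\log n/n}+\log n/n)$ [12, Theorem 5.1].

**(E2)** For a VC-subgraph class with envelope $F$, $E\sup_g|P_ng-Pg|\le C\sqrt{PF^2/n}$ [13, Theorems 2.6.7 and 2.14.1].

The classes to which we apply these bounds are defined by boundedly many polynomial inequalities of bounded degree, so they are VC. Integrating (E1) over level sets gives, with high probability, for all $w$ and all $\sigma\ge\log n/n$,
$$|J_n-J|+\big|(P_n-P)\,r^21_{|r|\le\sigma}\big|\le C\sigma^2\sqrt{\sigma\log n/n}.\tag{2}$$

Define
$$Q_j(w,\sigma)=\frac1n\sum_{i\in K_j}(\sigma^2-r_i(w)^2),\qquad V(\sigma)=Q_{k(\sigma)}(w(\sigma),\sigma).$$
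Then $Q_j\le J_n$ and $V(\sigma)\le\sigma^2k(\sigma)/n$. The function $k(\sigma)$ is a right-continuous step function. The deletion from $K_j$ has *level* $\sigma$ if $k(\sigma-)<j\le k(\sigma)$. In that case $s_j\ge\sigma$.

**Lemma 1** *(a) Between jumps, $V'(\sigma)=2\sigma k(\sigma)/n$. At a jump, $V(\sigma-)\ge V(\sigma)$, and $J_n(\cdot,\sigma)\ge V(\sigma)$ on the polygonal line through $w_{k(\sigma)},\dots,w_{k(\sigma-)}$.*

*(b) For all $v$ and $j>d$, $\sum_{K_{j-1}}|v^Tx_i|\ge\frac12\sum_{K_j}|v^Tx_i|$.*

**Proof:** (a) The derivative is immediate. At level $\sigma$ the deleted summand is nonpositive, so
$$Q_{j-1}(w_{j-1},\sigma)\ge Q_{j-1}(w_j,\sigma)\ge Q_j(w_j,\sigma).$$
Concavity of $Q_{j-1}$ extends this lower bound to the segment $[w_j,w_{j-1}]$.

(b) The normal equations give $\sum_{K_j}r_i(w_j)v^Tx_i=0$. The deleted index has the largest absolute residual. Hence its value of $|v^Tx_i|$ is at most the sum of the others. ∎

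## B Following a crest

Put $m=m(\sigma)=\min(\sigma,1)^{1+\beta}$, with $\beta=2$ when no peak order is specified. For a crest $u$, let
$$\Psi(w)=\sigma N(w,\sigma)+u_\sigma'^{\,T}G(w,\sigma),$$
and let $\Psi_n$ be its sample version. We say that **(T)** holds on $I$ if there are $\kappa,\eta,c\in(0,1)$ and $C\ge1$ such that, for $\sigma\in I$ and $\|h\|\le\eta\sigma$,
$$\|u'_\sigma\|\le1-2\kappa,\qquad cm\|h\|^2\le-h^TG(u_\sigma+h,\sigma)\le Cm\|h\|^2,$$
$$\Psi(u_\sigma+h)-\Psi(u_\sigma)\le\tfrac12\kappa cm\|h\|.$$

**Lemma 2** *Under Assumptions 1–2, every crest on an unbounded interval has $u'_\sigma\to0$ at infinity. Condition (T) holds on $[\sigma_0,\infty)$ in Theorem 2(i), and on $(0,\infty)$ in Theorem 2(iii).*

**Proof:** Let
$$A_\pm(w,\sigma,x)=\frac12\int_{-\sigma}^{\sigma}\big[p(w^Tx+t|x)-p(w^Tx\pm\sigma|x)\big]dt.$$
Differentiation gives
$$\nabla_wG=-E[XX^T(A_++A_-)],\qquad \partial_\sigma G=\sigma\nabla_wN=E[X(A_--A_+)].\tag{3}$$
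Thus $\nabla\Psi=\partial_\sigma G+(\nabla_wG)u'_\sigma$, and this vanishes at $u_\sigma$.

Unimodality gives $|t|p(t|x)\le1$ and $|t|p(t|x)\to0$ as $|t|\to\infty$. By monotonicity and dominated convergence, $E|A_\pm-\frac12|\to0$ as $\sigma\to\infty$, uniformly for $\|w\|\le\sigma/2$. Hence $\nabla_wG\to-E[XX^T]$ there, and $u'_\sigma\to0$.

In case (iii) we have $\|u_\sigma\|\le\sigma$. As $\sigma\to0$,
$$\sigma^{-\beta}\big(p(\sigma s|x)-p(0|x)\big)\to-a_{\operatorname{sign}s}(x)|s|^\beta\tag{4}$$
uniformly for $|s|\le3$ and $x\in\mathcal X$. So $A_\pm/m$ converges uniformly, for $\|w\|\le2\sigma$, to a continuous function of $(w/\sigma,x)$.

Combine these limits with continuity on compact ranges of $\sigma$. In both cases, the eigenvalues of $-\nabla_wG(u_\sigma,\sigma)/m$ are bounded above and away from zero. Moreover,
$$\sup_\sigma\ \sup_{\|h\|\le\eta\sigma}\frac{E|A_\pm(u_\sigma+h,\sigma,X)-A_\pm(u_\sigma,\sigma,X)|}{m}\to0\quad\text{as }\eta\to0.$$
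Choose $\eta$ small, and integrate $\nabla_wG$ and $\nabla\Psi$ along $[u_\sigma,u_\sigma+h]$. ∎

Define $\Delta(\sigma)=J_n(u_\sigma,\sigma)-V(\sigma)$ and
$$D(\sigma_0)=\sup_{\sigma\in I,\ \sigma\ge\sigma_0}\ \sup_{\|w-u_\sigma\|\le\eta\sigma}\frac{\|G_n-G\|_*/\sigma+|N_n-N|}{m(\sigma)}.$$
The next statement is deterministic. The sample need not come from the law that defines $G$ and $N$.

**Proposition 1** *Under (T) there is $\zeta>0$ with the following property. Let $[\sigma_0,S]\subset I$, $0<\alpha\le\zeta$ and $D(\sigma_0)\le\zeta\alpha$. Put $\rho(\sigma)=\alpha\sigma$ and $B=cm\rho^2/2$. Suppose that*
$$K(S)=\{i:|r_i(w(S))|\le S\},\qquad\|w(S)-u_S\|<\rho(S),\qquad\Delta(S)<B(S).\tag{5}$$
*Then $\|w(\sigma)-u_\sigma\|<\rho(\sigma)$ and $\Delta(\sigma)\le B(\sigma)$ on $[\sigma_0,S]$.*

**Proof:** Take $\zeta<\min(\eta,2\kappa,c/4)$. Integrating $2G_n$ along a segment gives, for $\|h\|\le\rho$,
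$$cm\|h\|^2-2\zeta m\rho^2\le J_n(u_\sigma,\sigma)-J_n(u_\sigma+h,\sigma)\le Cm\|h\|^2+2\zeta m\rho^2.\tag{6}$$

Lower $\sigma$ from $S$, joining successive fits by segments at each jump. Stop at the first moment when the distance to $u_\sigma$ equals $\rho(\sigma)$, or on reaching $\sigma_0$. Let $\sigma^*$ be the stopping level.

Fix $\sigma\in(\sigma^*,S)$ that is not a jump. Write $w=w(\sigma)=u_\sigma+h$ and
$$Z=\{i\notin K(\sigma):|r_i(w)|\le\sigma\},\qquad z=|Z|/n.$$
Each $i\in Z$ was excluded at some level $s\in(\sigma,S]$. At that time it had absolute residual at least $s$ from a fit within $\alpha s$ of $u_s$. Hence
$$|r_i(u_\sigma)|\ge s-\alpha s-(1-2\kappa)(s-\sigma)\ge\sigma-\rho,$$
and $|r_i(w)|\ge\sigma-2\rho$. It follows that $J_n(w,\sigma)-V(\sigma)\le4\sigma\rho z$. By (6),
$$\Delta\le\rho\,(Cm\|h\|+4\sigma z)+2\zeta m\rho^2.\tag{7}$$

Since $k(\sigma)/n=N_n(w,\sigma)-z$, almost every $\sigma$ satisfies
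$$\Delta'/2=\Psi_n(u_\sigma)-\sigma N_n(w,\sigma)+\sigma z.\tag{8}$$
The normal equations give $G_n(w,\sigma)=\frac1n\sum_Zx_ir_i(w)$, so $\|G_n(w,\sigma)\|_*\le\sigma z$. Let $e=h/\|h\|$, with $e=0$ if $h=0$. Testing against $u'_\sigma+\kappa e$, which has norm at most $1-\kappa$, we obtain
$$\begin{aligned}\Delta'/2&\ge\Psi_n(u_\sigma)-\Psi_n(w)-\kappa e^TG_n(w,\sigma)+\kappa\sigma z\\&\ge\tfrac12\kappa cm\|h\|+\kappa\sigma z-3\zeta m\rho.\end{aligned}$$
With $c_1=\kappa c/(2C)$, this and (7) give $\Delta'\ge c_1\Delta/\rho-8\zeta m\rho$. Also $B'\le(\beta+3)\zeta m\rho$.

If $\zeta$ is small enough, then $\Delta'>B'$ wherever $\Delta\ge B$. By Lemma 1(a), $\Delta$ only jumps upward as $\sigma$ increases. Since $\Delta(S)<B(S)$, we conclude that $\Delta\le B$ on $[\sigma^*,S]$.

Suppose we stopped at distance $\rho(\sigma^*)$. Lemma 1(a) and (6) would give $\Delta(\sigma^*)\ge(c-2\zeta)m\rho^2>B(\sigma^*)$, a contradiction. ∎

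When $I$ is unbounded and we start from the full sample, (5) holds for all sufficiently large $S$, depending on the sample. Indeed, $w(S)=w_n$, both slabs contain all observations, and $\Delta(S)\le\|w_n-u_S\|^2=o(S^2)$. This is why no moment condition is needed.

For fixed $\sigma_0$, (E2) with envelope 1 gives $ED(\sigma_0)=O(n^{-1/2})$. If $\|u_\sigma\|\le\sigma$, the functions appearing in the numerator of $D$ for $\sigma\in[t/2,t]$ have envelope $1_{|\varepsilon|\le3t}$. For $t\le1$ this range contributes at most $Ct^{-1-\beta}\sqrt{t/n}$. Summing over dyadic $t$ gives
$$ED(\sigma_0)\le C\big(n\sigma_0^{2\beta+1}\big)^{-1/2},\qquad\sigma_0\le1.\tag{9}$$

## C From the last informative scale to interpolation

Let $\ell=\lceil\log^2n\rceil$ and $\sigma_\ell=\min\{\sigma:k(\sigma)\ge\ell\}$. The lemmas in this section apply to a start from the full sample or from a slab. The joint density of $(\tilde X,Y)$ is bounded throughout.

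**Lemma 3** *Fix $\epsilon>0$. With high probability, for all $\sigma\ge\sigma_\ell$ and $d\le j\le k(\sigma)$:*

*(a) $\|w_j-w(\sigma)\|\le Cn\sigma^2/j$ if $j\ge\ell$;*

*(b) $\|w_j-w(\sigma)\|\le n^{1+\epsilon}\sigma^2$.*

*The constant $C$ depends only on $\mathcal X$ and the upper bound on the joint density.*

**Proof:** Let $h=w_j-w(\sigma)\ne0$ and $v=h/\|h\|$. Least squares is an orthogonal projection, so $\sum_{K_j}(h^Tx_i)^2\le j\sigma^2$. By Cauchy–Schwarz,
$$\|h\|\sum_{K_j}|v^Tx_i|\le j\sigma.\tag{10}$$

If $t<1/2$ and $\{x\in\mathcal X:|v^Tx|\le t\}$ is nonempty, the slope part of $v$ has Euclidean norm at least $1/(2\operatorname{diam}\mathcal X)$. Hence, for every $t>0$, the set
$$A=\{|r(w(\sigma))|\le\sigma,\ |v^Tx|\le t\}$$
has probability at most $C_0\sigma t$.

(a) Take $t=j/(8C_0n\sigma)$. By (E1), $A$ contains at most $j/4+C\log n\le j/2$ observations. The sum in (10) is therefore at least $jt/2$.

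(b) Let $L=\lceil n^{1+\epsilon/2}\rceil$. We claim that, for some constant $j_0\ge d$, with high probability every set of the above form with $PA\le1/L$ contains fewer than $j_0$ observations.

Generate the sample as a random $n$-subset of $L$ independent points. By (E1), each such set contains at most $C\log L$ of these points. By Sauer's lemma there are $L^{O(1)}$ traces. Each trace contains $j_0$ selected points with probability at most $(Cn\log L/L)^{j_0}$. A union bound proves the claim for large $j_0$.

Take $t=1/(C_0L\sigma)$. For $j\ge2j_0$, the sum in (10) is at least $jt/2$. For $j<2j_0$, it is at least $2^{-2j_0}j_0t$ by Lemma 1(b). In both cases $\|h\|=O(L\sigma^2)$. ∎

**Lemma 4** *Suppose that the joint density is bounded away from zero on $\Lambda=\mathcal X\times[-b,b]$. Let $\Gamma_k$ be the convex hull of the observations in $K_k$. Uniformly over convex sets $H$ and over $k\ge\ell$ with $\Gamma_k\subset\Lambda$, the fraction of $K_k$ in $H$ equals $P(H|\Gamma_k)+o_P(1)$.*

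**Proof:** An excluded observation lies outside, or on the boundary of, a slab containing $\Gamma_k$. By general position it is not a convex combination of other observations on that boundary. So $\Gamma_k$ contains exactly the observations in $K_k$.

Fix $\epsilon>0$. By John's theorem and polytope approximation, each convex body $\Gamma$ lies between two polytopes, with at most $F(d,\epsilon)$ facets each, whose volumes differ by at most $\epsilon\operatorname{vol}\Gamma$. Applying (E1) to these polytopes gives
$$|P_n\Gamma-P\Gamma|\le C\epsilon P\Gamma+C_\epsilon\log n/n$$
for all convex $\Gamma\subset\Lambda$. This includes sets with empty interior, which contain at most $d$ observations. Apply the bound to $\Gamma_k$ and $\Gamma_k\cap H$, use $k/\log n\to\infty$, and let $\epsilon\to0$. ∎

**Lemma 5** *Let $s\ge\sigma_\ell$ and $\vartheta\in(0,1)$. Suppose that $V(s)\ge c_2s^3$ and that $V(\sigma)\ge\vartheta\sigma^2k(\sigma)/n$ on $[\sigma_\ell,s]$. With $a=2/\vartheta-2$,*
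$$k(\sigma)\ge c_2ns(\sigma/s)^a\ \text{ on }[\sigma_\ell,s],\qquad\sigma_\ell\le s\big(\ell/(c_2ns)\big)^{1/a}.$$

**Proof:** Lemma 1(a) gives $V'\le2V/(\vartheta\sigma)$ with downward jumps, so $V/\sigma^{2/\vartheta}$ is nonincreasing. Now use $k(\sigma)\ge nV(\sigma)/\sigma^2$ and $\ell>k(\sigma_\ell-)\ge nV(\sigma_\ell)/\sigma_\ell^2$. ∎

**Proposition 2** *Let Assumption 1 hold, with $p(0|x)-p(t|x)\le C|t|^\beta$ near zero. Let (T) hold on $(0,S_0]$ or $(0,\infty)$, with $u_{0+}=0$. Suppose that, for every fixed $M$, with high probability (5) holds with $\alpha=\zeta$ at some $S\ge Mn^{-1/(2\beta+1)}$. Then (1) holds.*

**Proof:** Let $R_*=\mathcal R(0)$, fix $M\ge1/R_*$, and set
$$\sigma_1=Mn^{-1/(2\beta+1)},\qquad\sigma_2=\sqrt{\sigma_1/n}\,\log n.$$
By (9), Proposition 1 applies down to $\sigma_1$ except with probability $CM^{-\beta-1/2}+o(1)$. We work on this event and on the high-probability events above. Then $\|w(\sigma_1)\|\le2\sigma_1$.

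*From $\sigma_1$ to $\sigma_2$.* Let $W=V/\sigma^2$. Both $\sigma_1^{1+\beta}$ and $\sqrt{\sigma_1\log n/n}$ are $o(\sigma_2)$. The bound $\Delta(\sigma_1)\le B(\sigma_1)$, the peak condition and (2) therefore give
$$W(\sigma_1)\ge\tfrac43R_*\sigma_1-o(\sigma_2).$$
For every $w$ we have $P\,r^21_{|r|\le\sigma}\le\frac23R_*\sigma^3$. By (2), between jumps in $[\sigma_2,\sigma_1]$,
$$W'=\frac2{n\sigma^3}\sum_{K(\sigma)}r_i(w(\sigma))^2\le\tfrac43R_*+C\sqrt{\log n/(n\sigma)}.$$
The jumps of $W$ are downward, so integration yields
$$k(\sigma)/n\ge W(\sigma)\ge\tfrac43R_*\sigma-o(\sigma_2)\ge R_*\sigma\quad\text{on }[\sigma_2,\sigma_1].\tag{11}$$
In particular $\sigma_2\ge\sigma_\ell$. By Lemma 3(a), the fit moves by $O(\sigma)$ while the level falls from $\sigma$ to $\max(\sigma/2,\sigma_2)$. These movements sum to $O(\sigma_1)$.

*From $\sigma_2$ to $\sigma_\ell$.* For $\ell\le j\le k(\sigma_2)$, Lemma 3(a) gives
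$$\|w_j-w(\sigma_2)\|\le Cn\sigma_2^2/\ell\le C\sigma_1.$$

*From $\sigma_\ell$ to the end.* Fix $\sigma\in[\sigma_\ell,\sigma_2]$ and let $\Gamma=\Gamma_{k(\sigma)}$. This set lies in $\{|y|\le3\sigma_1\}$, where the joint density is bounded away from zero. The model has an intercept, so the centroid of the survivors has residual zero. Shrinking $\Gamma$ by a factor of two about this centroid shows that
$$\operatorname{vol}\big(\Gamma\cap\{|r(w(\sigma))|\le\sigma/2\}\big)\ge2^{-d}\operatorname{vol}\Gamma.$$
By Lemma 4, $V(\sigma)\ge\vartheta\sigma^2k(\sigma)/n$ for a constant $\vartheta\in(0,1)$.

By (11), Lemma 5 applies with $s=\sigma_2$. Since $n\sigma_2$ grows as a power of $n$, it gives $\sigma_\ell\le\sigma_2n^{-\epsilon}$ for some constant $\epsilon>0$. Lemma 3(b) bounds the distance of every later fit from $w(\sigma_\ell)$ by
$$n^{1+\epsilon}\sigma_\ell^2\le n^{-\epsilon}\sigma_1\log^2n=o(\sigma_1).$$

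Thus $\|w_j\|\le C\sigma_1$ for all $j\le k(\sigma_1)$. By (11), $k(\sigma_1)\ge n^{2\beta/(2\beta+1)}$. Since $M$ can be arbitrarily large, (1) follows. ∎

## D Proof of Theorems 1 and 2

**Proof of Theorem 2:** For (i), apply Lemma 2 and Proposition 1 with $\alpha=(D(\sigma_0)+1/n)/\zeta$. For (iii), apply Lemma 2 and Proposition 2.

For (ii), choose $S$ so that the speed on $[S,\infty)$ is below 1. The argument for (i) gives $\Delta(S)\le o_P(1)$. On the event $E_n\le\delta$, identity (8), the boundedness of $p$ and (E2) give
$$\Delta'/2\ge\sigma z-C\delta-o_P(1)\quad\text{on }[\sigma_0,S].$$
Also $\Delta(\sigma_0)\ge J_n(u_{\sigma_0},\sigma_0)-J_n(w(\sigma_0),\sigma_0)\ge-C\delta$. Since $\Delta$ jumps upward,
$$\int_{\sigma_0}^S\sigma z(\sigma)\,d\sigma\le C\delta+o_P(1).\tag{12}$$

Choose $s\in(\sigma_0,S)$ and an interior design point $x_0$ with $|x_0^Tu'_s|>1$. By symmetry suppose $x_0^Tu'_s>1$. The lower edge $x_0^Tu_\sigma-\sigma$ is then strictly increasing near $s$. Hence there are $\sigma_0<t_0<t_1<s<t_2<S$, a number $b>0$, and a neighborhood $O$ of $(x_0,x_0^Tu_s-s)$ on which
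$$|r(u_{t_2})|>t_2+b,\qquad|r(u_\sigma)|<\sigma-b\quad(t_0\le\sigma\le t_1).$$
If $\delta S<b$, the observations in $O$ are absent from $K(t_2)$ and belong to $Z$ for all $\sigma\in[t_0,t_1]$. There $z\ge P_nO\to P(O)>0$. For small $\delta$ this contradicts (12) with high probability. ∎

**Proof of Theorem 1:** We verify the hypotheses of Theorem 2(iii).

For even densities take $u\equiv0$. Then $A_+=A_->0$, and $A_\pm/\sigma^{1+\beta}\to a_\pm(x)\beta/(\beta+1)$ as $\sigma\to0$. By (3), this suffices.

For independent noise we use an elementary fact. Let $F$ be continuous, unimodal and nonconstant on $[a,b]$, with average $\bar F$, and suppose $\int_a^b(t-\frac{a+b}2)F\,dt=0$. Then $F(a)<\bar F$ and $F(b)<\bar F$. Indeed, if $F(a)\ge\bar F$, then $\{F\ge\bar F\}=[a,t_0]$ with $t_0<b$. This gives $\int(t-t_0)(F-\bar F)\,dt<0$, whereas that integral is zero. The other endpoint is symmetric.

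Put $g(\mu,\sigma)=\int_{-\sigma}^\sigma t\,p(\mu+t)\,dt$. We have $g(-\sigma,\sigma)>0>g(\sigma,\sigma)$. At any zero $\mu\in(-\sigma,\sigma)$, the fact gives $A_\pm>0$, so $\partial_\mu g=-(A_++A_-)<0$. The zero $\mu_\sigma$ is therefore unique and $C^1$ in $\sigma$. By (3), $u_\sigma=(\mu_\sigma,0,\dots,0)$ satisfies the crest equations, with
$$\mu'_\sigma=\frac{A_--A_+}{A_-+A_+}.$$

As $\sigma\to\infty$, dominated convergence gives
$$\mu_\sigma P(|\varepsilon-\mu_\sigma|\le\sigma)=E\big[\varepsilon1_{|\varepsilon-\mu_\sigma|\le\sigma}\big]=o(\sigma).$$
The window contains $[0,\sigma]$ or $[-\sigma,0]$, so its probability is bounded below. Hence $\mu_\sigma=o(\sigma)$ and $A_\pm\to\frac12$.

As $\sigma\to0$, let $\nu$ be any limit point of $\mu_\sigma/\sigma$. The limit profile in (4) satisfies the hypothesis of the fact on $[\nu-1,\nu+1]$. So every limit point of $A_\pm/\sigma^{1+\beta}$ is positive and finite.

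Consequently both $A_\pm/m$ are bounded above and away from zero on $(0,\infty)$. This gives the curvature condition and speed less than 1. The risk bound follows from (1) and Assumption 3. ∎

## E Proof of Theorem 3

Integration by parts gives $G=\sigma^3g$, where now
$$g(w,\sigma)=\frac12E\Big[X\int_{-1}^1(1-s^2)\,\partial_tp(w^TX+\sigma s|X)\,ds\Big].$$
This function is $C^1$ near $(0,0)$, with $g(0,0)=\partial_\sigma g(0,0)=0$ and $\nabla_wg(0,0)\prec0$. The implicit function theorem gives a crest with $u_0=u'_0=0$. Moreover,
$$\sigma^{-3}\nabla\Psi=3g/\sigma+\big[\partial_\sigma g+(\nabla_wg)u'_\sigma\big].$$
For $\|w-u_\sigma\|\le\eta\sigma$ the first term is $O(\eta)$. The bracket is uniformly continuous and vanishes on the crest. Hence (T) holds with $\beta=2$ on $(0,S_0]$, for small $S_0\le1$ and small $\eta$.

It remains to check (5). Each $p(\cdot|x)$ is a Lipschitz density, so it vanishes at infinity. By dominated convergence, $\mathcal R(w)\to0$ as $\|w\|\to\infty$. Also $\mathcal R$ is continuous with unique maximizer 0, and $|\frac3{4\sigma^3}J-\mathcal R|\le C\sigma^2$ uniformly in $w$. Near zero, $J/\sigma^3$ is uniformly strongly concave in $w$. After decreasing $S_0$, we therefore have, for all $w$,
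$$J(u_S,S)-J(w,S)\ge cS^3\min(\|w-u_S\|^2,1).$$
By (2), $\sup_w|J_n(w,S)-J(w,S)|=o_P(S^5)$. Hence $\|\hat w-u_S\|=o_P(S)$.

The quadratic $Q$ of the starting set is at most $J_n(\cdot,S)$, with equality at $\hat w$. Thus $\hat w$ is its least squares fit, $w(S)=\hat w$ and $\Delta(S)\le0$. This proves (5), and Proposition 2 applies. ∎

## F Proof of Theorem 4

Take $\gamma,\tau\le1/100$ and $\theta\le\gamma$. The bracket in the density is unimodal in $y$ and maximal on $|y|\le t+\tau$. So the conditional density is unimodal about $y=t$, and it is proportional to $e^{-\theta(y-t)^2}$ for $|y-t|\le\tau$. Assumptions 1–4 follow.

The joint density is at most $1/3$. On $\Lambda=[0,1]\times[-1,1]$ it is at least $1/10$ and is constant up to a factor $1+O(\gamma)$. We choose $\gamma$ first, then $\tau$, then $\theta$.

Let $s=3\tau$. Under $P_0$ the conditional densities are even and unimodal. At $w=0$ and $\sigma\ge s$ we have $A_+=A_-\ge0$, with strict inequality for $t<\tau/2$. Hence $u\equiv0$ is a crest of $P_0$ on $[s,\infty)$, and Lemma 2 gives (T).

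Apply Proposition 1 with the population functions of $P_0$, a sample from $P_\theta$, and $\alpha=\min(\zeta,1/10)$. Since $P_\theta\to P_0$ in total variation as $\theta\to0$, a small $\theta$ ensures $D(s)\le\zeta\alpha$ with high probability. Then, with high probability,
$$\|w(s)\|\le s,\qquad V(s)\ge J_n(0,s)-\alpha^2s^3\ge s^3/10.$$

For $\sigma\in[\sigma_\ell,s]$, the hull $\Gamma_{k(\sigma)}$ lies in $\Lambda$. Let $\xi$ be $r(w(\sigma))/\sigma$ at a uniform point of this planar convex set. Its density is concave on its support, so it is unimodal, with some mode $t_0\in[-1,1]$.

Khintchine's representation gives $\xi\overset d=t_0+U(H-t_0)$, where $U$ is uniform on $[0,1]$ and independent of $H\in[-1,1]$. Therefore
$$E\xi^2=\frac{2t_0E\xi+EH^2}3\le\frac{1+2|E\xi|}3.$$
By Lemma 4, the empirical law of the scaled surviving residuals is within Kolmogorov distance $O(\gamma)+o_P(1)$ of the law of $\xi$, uniformly in $\sigma$. Its mean is zero, so its second moment is at most $1/3+O(\gamma)+o_P(1)$. Fix an absolute $\gamma$ so small that this is at most $2/5$ with high probability.

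Lemma 5 now applies with $\vartheta=3/5$ and gives
$$k(\sigma)\ge\tfrac1{10}ns(\sigma/s)^{4/3}\ \text{ on }[\sigma_\ell,s],\qquad\sigma_\ell=O\big((\ell/n)^{3/4}\big).$$
By Lemma 3(a), the fit moves by at most $Cs^{1/3}\sigma^{2/3}$ while the level falls from $\sigma$ to $\max(\sigma/2,\sigma_\ell)$. Here $C$ is absolute. Summing gives $\|w(\sigma_\ell)\|\le C'\tau$ with an absolute $C'$.

By Lemma 3(b) with $\epsilon=1/4$, the remaining movement is at most $n^{5/4}\sigma_\ell^2\to0$. Choosing $\tau<\delta/(2C')$ proves the theorem. ∎
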